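\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{The Price of Robustness in Gaussian Distributed Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the minimum sum-rate of robust distributed coding of Gaussian sources under squared error, where each encoder serves its own side decoder and all encoders serve a central decoder. We first determine exactly which side distortions can be met without excess sum-rate: they are those reached by time sharing among Berger-Tung codes. This is proved for two sources with correlation coefficient in $(0,1)$ and for the CEO problem with any number of encoders, provided that all encoders are active. It is also proved at low central distortions for any nonsingular covariance matrix with a perfect correlation graph, which is the generic case. We then let the encoders share an independent message intended for the central decoder. When its rate reaches an explicit threshold, we find the exact minimum sum-rate, for two such sources at all distortions and for any nonsingular covariance matrix at sufficiently low central distortions. It follows from the converse that, for two sources and no shared message, the Chen-Berger scheme with Gaussian codes is always within $0.5$ bits of the minimum sum-rate.
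\end{abstract}

\section{Introduction}

Separate encoders can exploit the correlation between their sources by binning, as shown by Slepian and Wolf \cite{SW} for lossless coding and by Berger \cite{Berger} and Tung \cite{Tung} for lossy coding. In the quadratic Gaussian case, the Berger-Tung scheme attains the minimum sum-rate for two sources \cite{WTV}, for the CEO problem \cite{Oohama,PTR}, and for any number of sources at low distortions \cite{WCW}.

The drawback of binning is that a bin index may be useless when the other messages are lost. Robust distributed source coding (RDSC), introduced by Ishwar {\it et al.} \cite{Ishwar}, therefore asks that each message be useful on its own as well. Chen and Berger \cite{CB} gave inner and outer bounds which meet in special cases. They also observed that time sharing provides nontrivial side distortions at the minimum sum-rate of the Gaussian CEO problem. For identical sources, RDSC becomes multiple description coding (MDC). There the Gaussian problem was solved by Ozarow \cite{Ozarow}, its sum-rate for many descriptions with individual and central decoders was found by Wang and Viswanath \cite{WV}, and the case of no excess rate was settled by Ahlswede \cite{Ahlswede}.

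Our starting point is the work of Elzouki, Dumitrescu and Chen \cite{EDC}. They showed that, for identical sources in a high resolution regime, the Chen-Berger scheme with Gaussian codes loses $0.5$ bits. They recovered this loss, for identical and nearly identical sources, with a lattice code whose two side errors point in opposite directions. Distributed encoders can thus make their errors negatively correlated, and they gain by doing so. This raises two questions at a fixed correlation and a finite resolution. Can such codes offer more robustness than time sharing at no cost in rate? What do the encoders need in order to obtain the full benefit of opposite errors?

Theorem \ref{th:free} answers the first question in the negative, and gives the exact set of side distortions achievable without excess sum-rate. It covers two sources with correlation coefficient in $(0,1)$ and the CEO problem, provided that the optimal Berger-Tung code uses every encoder. At low central distortions, it covers all nonsingular covariance matrices whose pattern of nonzero entries is a perfect graph.

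Theorem \ref{th:common} shows that it suffices for the encoders to share enough data which the central decoder needs anyway, even if the data is unrelated to the sources. The theorem gives the exact minimum sum-rate in this situation, for two sources at all distortions and for any number of sources at sufficiently low central distortions. The optimal code uses the shared data as a negatively correlated dither and needs no binning. The converse holds without shared data too, and implies that no correlation coefficient in $(0,1)$ and no choice of distortions produces a larger loss than the one found in \cite{EDC}. To our knowledge, both theorems are new.

Several earlier ideas enter the proofs. The opposite dithers are modeled on the labeling functions of \cite{EDC}, and recovering their cost as payload is the principle of bits-back coding \cite{FH}. Common components were used in distributed coding in \cite{CB,WKA}. Lemma \ref{lem:bt} is a conditional and linearized form of the converse of Wang, Chen and Wu \cite{WCW}. We combine it with Ozarow's auxiliary variable, chosen through Lagrange multipliers as in \cite{WV}. The main new tool, Lemma \ref{lem:noise}, bounds the part of a side reconstruction which can be predicted from a noisy copy of the source. It is related in spirit to the loss of correlation found by Shirani and Pradhan \cite{SP} for single-letter code ensembles, but it applies to every nearly optimal code. Its proof borrows from Eldan \cite{Eldan} and El Alaoui and Montanari \cite{EM} the device of conditioning on a weak Gaussian observation. Spectral bounds on the correlation between encoder outputs go back to \cite{Wit,KU}.

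The rest of the paper is organized in the following way. Section \ref{sec:form} states the problem, and Section \ref{sec:rc} reviews the known random coding schemes. Section \ref{sec:def} collects definitions and notations. The main results appear in Section \ref{sec:main}, and the codes which attain them are described in Section \ref{sec:coding}. Section \ref{sec:concl} lists what remains open. The longer proofs are given in the appendices.

\section{Problem Formulation}
\label{sec:form}

Let $X=(X_1,\cdots,X_L)^T$, $L\geq2$, be a zero-mean Gaussian vector with a positive definite covariance matrix $K$, normalized so that $K_{ii}=1$. We write $X^n=(X(1),\cdots,X(n))$ for $n$ independent copies of $X$, and $X_i^n\in\mathbb{R}^n$ for the samples of source $i$. Logarithms are natural.

The {\it common message} $S$ is independent of $X^n$ and uniform on a set of size $\lceil e^{nR_0}\rceil$, where $R_0\geq0$. The usual RDSC problem is the case $R_0=0$, in which $S$ is constant. Encoder $i$ sends $M_i=f_i(X_i^n,S)$, which takes values in a finite set $\mathcal{M}_i$. Side decoder $i$ forms $\hat X^n_{s,i}$ from $M_i$. The central decoder forms $\hat X_c^n$ and $\hat S$ from $M=(M_1,\cdots,M_L)$.

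Fix side distortions $d_{s,i}\in(0,1)$, finitely many nonzero positive semidefinite matrices $B_j$, and central distortions $d_{c,j}>0$. A sequence of codes with $n\to\infty$ is {\it valid} if $\mathbb{P}[\hat S\neq S]\to0$ and, for all $i$ and $j$,
\begin{align}
\frac1n\E\|X_i^n-\hat X_{s,i}^n\|^2&\leq d_{s,i}+o(1),\label{eq:side}\\
\frac1n\sum_{t=1}^n\E\left[(X(t)-\hat X_c(t))^TB_j(X(t)-\hat X_c(t))\right]&\leq d_{c,j}+o(1).\label{eq:central}
\end{align}
The minimum sum-rate $R(R_0)$ is the infimum of $\limsup\frac1n\sum_i\log|\mathcal{M}_i|$ over valid sequences. A diagonal argument shows that the infimum is attained.

We speak of {\it individual constraints} when $B_j=e_je_j^T$, $j=1,\cdots,L$, so that $d_{c,j}$ is the central distortion of source $j$. For $L=2$ and $R_0=0$ this is the Gaussian case of the problem in \cite{EDC}. Our results concern three classes of problems.
\begin{itemize}
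\item[A)] {\it Two sources.} Here $L=2$, $\rho\triangleq K_{12}\in(0,1)$, and the entries of each $B_j$ are nonnegative. This includes individual constraints and the two-encoder CEO problem of \cite{CB}.
\item[B)] {\it Low central distortions.} Here $L$ and $K$ are arbitrary, the constraints are individual, and $\max_jd_{c,j}\leq d_0$. The constant $d_0>0$ is specified in each theorem.
\item[C)] {\it The CEO problem.} Here $X_i=\alpha_iX_0+\sqrt{1-\alpha_i^2}\,\xi_i$, where $0<\alpha_i<1$ and $X_0,\xi_1,\cdots,\xi_L$ are independent standard Gaussians. The only central constraint has $B_1=\beta\beta^T$, where $\E[X_0|X]=\beta^TX$.
\end{itemize}
In class C, the distortions in estimating $X_0$ are increasing affine functions of those in (\ref{eq:side}) and (\ref{eq:central}).

\section{Random-coding-based RDSC Schemes}
\label{sec:rc}

Let $U$ be $X$ plus independent Gaussian noise with covariance matrix $N=\diag(\nu_1,\cdots,\nu_L)$, $\nu_i>0$. The covariance of $X$ given $U$ is
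\begin{equation*}
D(N)\triangleq(K^{-1}+N^{-1})^{-1}=N-N(K+N)^{-1}N.
\end{equation*}
We call $N$ {\it admissible} if $\tr B_jD(N)\leq d_{c,j}$ for all $j$. Without side decoders, the Berger-Tung scheme achieves the sum-rate
\begin{equation}
R_{BT}\triangleq\min_{N\text{ admissible}}I(X;U),\qquad I(X;U)=\frac12\log\det(I+KN^{-1}).\label{eq:bt}
\end{equation}
In (\ref{eq:bt}) we allow $\nu_i=\infty$, which means that encoder $i$ is silent. A minimizer is {\it nondegenerate} if every $\nu_i$ is finite. Since $D(N)_{ii}\geq((K^{-1})_{ii}+1/\nu_i)^{-1}$, in class B with small $d_0$ every admissible $N$ satisfies
\begin{equation}
\max_i\nu_i\leq2d_0.\label{eq:smallnu}
\end{equation}

To serve the side decoders, let $W=U+Z$, where $Z\sim\mathcal{N}(0,\Sigma)$ is independent of $(X,U)$. Put $\psi_i\triangleq d_{s,i}/(1-d_{s,i})$. We call the pair $(N,\Sigma)$ admissible if $N$ is admissible and
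\begin{equation*}
\Sigma\succeq0,\qquad\Sigma_{ii}=\psi_i-\nu_i,\quad i=1,\cdots,L.
\end{equation*}
Then $W_i$ has variance $1+\psi_i$, and $W_i/(1+\psi_i)$ estimates $X_i$ with distortion $d_{s,i}$. Define
\begin{equation}
\mathsf{R}(N,\Sigma)\triangleq\frac12\log\frac{\det(K+N)}{\det N}+\frac12\log\frac{\prod_i(1+\psi_i)}{\det(K+N+\Sigma)}.\label{eq:F}
\end{equation}
The first term is $I(X;U)$. The second is nonnegative and measures the dependence among $W_1,\cdots,W_L$.

Consider $L=2$ with individual constraints. If $\Sigma$ is diagonal, then $W_1\leftrightarrow U_1\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow U_2\leftrightarrow W_2$ is a Markov chain. The Chen-Berger scheme \cite{CB}, in the form of \cite[Theorem 1]{EDC}, then achieves the sum-rate
\begin{equation*}
I(X_1;W_1)+I(X_2;W_2)+I(X;U|W)=I(X;U)+I(W_1;W_2)=\mathsf{R}(N,\Sigma).
\end{equation*}
Hence $R(0)\leq R_{CB}$, where $R_{CB}$ is the minimum of (\ref{eq:F}) over admissible pairs with diagonal $\Sigma$. For $\rho>0$, a small negative $\Sigma_{12}$ would reduce (\ref{eq:F}), but the Markov chain forbids it.

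\section{Graph-related Definitions and Notations}
\label{sec:def}

The {\it correlation graph} $\mathcal{G}$ has vertices $1,\cdots,L$, and distinct vertices $i,j$ are adjacent when $K_{ij}\neq0$. A set of vertices is {\it stable} if no two of them are adjacent, i.e., if the corresponding sources are independent. Let $\mathrm{STAB}(\mathcal{G})$ be the convex hull of the indicator vectors of the stable sets, the empty set included.

The {\it theta body} $\mathrm{TH}(\mathcal{G})$ \cite{GLS} is the set of $x\in\mathbb{R}^L$ for which some symmetric matrix $\Xi$ satisfies
\begin{equation}
\Xi\succeq xx^T,\qquad\Xi_{ii}\leq x_i\text{ for all }i,\qquad\Xi_{ij}=0\text{ for adjacent }i,j.\label{eq:theta}
\end{equation}
Scaling the rows and columns of $\Xi$ shows that, if $y\in\mathrm{TH}(\mathcal{G})$ and $0\leq x\leq y$ entrywise, then $x\in\mathrm{TH}(\mathcal{G})$. Summing the entries of $\Xi$ over a clique $\mathcal{C}$ gives $(\sum_{\mathcal{C}}x_i)^2\leq\sum_{\mathcal{C}}x_i$, so $\sum_{\mathcal{C}}x_i\leq1$.

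A graph is {\it perfect} if the chromatic number of each induced subgraph equals its clique number. For such a graph, $\mathrm{STAB}(\mathcal{G})$ consists of the nonnegative vectors satisfying all clique inequalities \cite{Chvatal}, and therefore contains $\mathrm{TH}(\mathcal{G})$. Complete graphs, bipartite graphs and all graphs with at most four vertices are perfect. In classes A and C the correlation graph is complete.

For a matrix $A$, $\|A\|$ denotes the Frobenius norm. If $A$ is symmetric, $A_+$ denotes its positive part. For a random vector $Y\in\mathbb{R}^n$, an observation $\mathcal{F}$ and $s>0$, we write $\mmse(Y|\mathcal{F})=\E\|Y-\E[Y|\mathcal{F}]\|^2$ and
\begin{equation}
\mathcal{D}_s(Y|\mathcal{F})\triangleq\frac n2\log(2\pi s)+\frac{\mmse(Y|\mathcal{F})}{2s}-h(Y|\mathcal{F}).\label{eq:div}
\end{equation}
This is the average relative entropy of the conditional law of $Y$ with respect to $\mathcal{N}(\E[Y|\mathcal{F}],sI)$, so it is nonnegative.

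\section{Main Results}
\label{sec:main}

In each of the three classes, $R_{BT}$ is the minimum sum-rate in the absence of side decoders \cite{WTV,WCW,Oohama,PTR}. Our first result concerns the usual RDSC problem and determines when the side decoders cost nothing.

\begin{theorem}
\label{th:free}
Consider a problem of class A, of class C, or of class B with a sufficiently small $d_0=d_0(K)$. Suppose that (\ref{eq:bt}) has a nondegenerate minimizer $N$, which is automatic in class B, and let
\begin{equation*}
x_i\triangleq(1+\nu_i)(1-d_{s,i}),\quad i=1,\cdots,L.
\end{equation*}
Then $R(0)=R_{BT}$ if $x\in\mathrm{STAB}(\mathcal{G})$, and $R(0)>R_{BT}$ if $x\notin\mathrm{TH}(\mathcal{G})$. Consequently, when $\mathcal{G}$ is perfect, $R(0)=R_{BT}$ if and only if $x\in\mathrm{STAB}(\mathcal{G})$. In particular, in classes A and C, and in class B when $K$ has no zero entry,
\begin{equation}
R(0)=R_{BT}\quad\Longleftrightarrow\quad\sum_{i=1}^L(1+\nu_i)(1-d_{s,i})\leq1.\label{eq:free}
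\end{equation}
\end{theorem}

The number $x_i$ is the fraction of time for which side decoder $i$ would need to know $U_i$. Thus (\ref{eq:free}) says that the encoders can do no better than take turns in being decodable alone, however weak their correlations are.

\begin{remark}
Take two sources with individual constraints and $d_{c,1}=d_{c,2}=d_c<1$. The minimizer is $N=\nu I$ with $D(N)_{11}=d_c$ \cite{WTV}, and $\nu\to2d_c/(1-d_c)$ as $\rho\to1$. Condition (\ref{eq:free}) therefore tends to
\begin{equation*}
(1-d_{s,1})+(1-d_{s,2})\leq\frac{1-d_c}{1+d_c}.
\end{equation*}
For identical sources the right hand side is $1-d_c$ instead \cite{Ozarow}. Hence the set of side distortions achievable without excess rate is discontinuous at $\rho=1$.
\end{remark}

Our second result shows that a common message removes the restriction to diagonal $\Sigma$, and that nothing more can be gained. Let
\begin{equation}
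R^\star\triangleq\min_{(N,\Sigma)\text{ admissible}}\mathsf{R}(N,\Sigma),\qquad R_0^\star\triangleq\frac12\log\frac{\det(K+N+\Sigma)}{\det(K+N)},\label{eq:star}
\end{equation}
where $R_0^\star$ is evaluated at any minimizer. A minimizer exists because the admissible set is nonempty and bounded, and $\mathsf{R}\to\infty$ as any $\nu_i\to0$.

\begin{theorem}
\label{th:common}
Consider a problem of class A, or of class B with a sufficiently small $d_0=d_0(K,d_{s,1},\cdots,d_{s,L})$. Then
\begin{equation}
R(R_0)\geq R_0+R^\star\quad\text{for every }R_0\geq0,\label{eq:main}
\end{equation}
with equality for every $R_0\geq R_0^\star$.
\end{theorem}

In class A, the best off-diagonal entry for a given $N$ is
\begin{equation}
\Sigma_{12}=-\min\{\rho,\sqrt{\Sigma_{11}\Sigma_{22}}\}.\label{eq:sigma12}
\end{equation}
Therefore $R^\star$ is the minimum, over admissible $N$ with $\nu_i\leq\psi_i$, of
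\begin{equation}
\frac12\log\frac{(1+\nu_1)(1+\nu_2)-\rho^2}{\nu_1\nu_2}-\frac12\log\left(1-\frac{\big(\rho-\sqrt{(\psi_1-\nu_1)(\psi_2-\nu_2)}\big)_+^2}{(1+\psi_1)(1+\psi_2)}\right).\label{eq:two}
\end{equation}
This expression joins two classical formulas. Its first term is the two-encoder sum-rate expression of \cite{WTV}. For $\rho=1$, $d_{s,i}=d_s$ and $\nu_i=2d_c/(1-d_c)$, it equals Ozarow's sum-rate $\frac12\log\frac{(1-d_c)^2}{4d_c(d_s-d_c)(1-d_s)}$ whenever $0\leq\psi_i-\nu_i\leq1$.

The following corollary applies the converse to the problem without a common message.

\begin{coro}
\label{coro:half}
For two sources with $0<\rho<1$, individual constraints and arbitrary distortions,
\begin{equation*}
R^\star\leq R(0)\leq R_{CB}<R^\star+\tfrac12\log2.
\end{equation*}
\end{coro}
\begin{IEEEproof}
Only the last inequality remains to be shown. Take a minimizer in (\ref{eq:star}), and let $c=-\Sigma_{12}\in[0,\sqrt{\psi_1\psi_2}]$ and $P=(1+\psi_1)(1+\psi_2)\geq(1+c)^2$. Replacing $\Sigma_{12}$ by $0$ increases $\mathsf{R}$ by
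\begin{equation*}
\frac12\log\left(1+\frac{2\rho c-c^2}{P-\rho^2}\right),
\end{equation*}
and $P-\rho^2>2c\geq2\rho c-c^2$.
\end{IEEEproof}

Together, the two theorems show that the common message should not be sent separately, although it is independent of the sources.

\begin{coro}
\label{coro:sep}
In class A, let $N$ and $x$ be as in Theorem \ref{th:free}. Suppose that $x_1,x_2<1<x_1+x_2$ and
\begin{equation*}
(1-x_1)(1-x_2)\geq\rho^2(1-d_{s,1})(1-d_{s,2}).
\end{equation*}
Then $R(R_0)=R_0+R_{BT}<R_0+R(0)$ for all $R_0\geq R_0^\star$.
\end{coro}
\begin{IEEEproof}
Since $\psi_i-\nu_i=(1-x_i)/(1-d_{s,i})$, the second term of (\ref{eq:two}) vanishes at $N$, so $R^\star=R_{BT}$. The claim follows from Theorems \ref{th:free} and \ref{th:common}.
\end{IEEEproof}

For example, let $\rho=1/2$ and $d_{c,1}=d_{c,2}=17/192$, so that $\nu_1=\nu_2=1/10$. Without a common message, equal side distortions $d_s$ are free exactly when $d_s\geq6/11$. With a common message of sufficient rate, they are free for all $d_s\geq3/8$.

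\section{Detailed Operation of the Coding Schemes}
\label{sec:coding}

\subsection{Preliminaries}

Fix $\epsilon>0$. Both schemes use a random quantizer based on rejection sampling (cf. \cite{HJMR}). Let $(Y,Y')$ be jointly Gaussian with $r=I(Y;Y')<\infty$, and let $\imath(y^n;w^n)$ be the information density of $n$ independent copies of the pair. The {\it quantizer for $(Y,Y')$} has $\lceil e^{n(r+2\epsilon)}\rceil$ independent codewords drawn from $P_{Y'}^n$. Each codeword carries an independent mark, uniform on $[0,1]$. On input $y^n$, the quantizer selects the first codeword $w^n$ whose mark $\omega$ satisfies
\begin{equation*}
\omega\leq e^{\imath(y^n;w^n)-n(r+\epsilon)}\leq1.
\end{equation*}
If there is none, it selects the first codeword.

\begin{lemma}
\label{lem:cover}
Let $\tau(y^n)$ be the total variation distance between the law of the selected codeword and $P^n_{Y'|Y}(\cdot|y^n)$. If $Y^n\sim P_Y^n$, then $\E[\tau(Y^n)]\to0$.
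\end{lemma}
\begin{IEEEproof}
Let $\eta(y^n)$ be the probability of the event $\{\imath>n(r+\epsilon)\}$ under $P^n_{Y'|Y}(\cdot|y^n)$. Each codeword qualifies with probability $e^{-n(r+\epsilon)}(1-\eta)$. A qualifying codeword has the law $P^n_{Y'|Y}(\cdot|y^n)$ conditioned on the complement of that event. Hence $\tau\leq\eta+\exp(-e^{n\epsilon}(1-\eta))$. Finally, $\E[\eta(Y^n)]\to0$ by the law of large numbers.
\end{IEEEproof}

The encoders use independent quantizers. Every decoder replaces its reconstruction by zero if the squared norm exceeds $2nL$.

\subsection{Operation with a Common Message}

Let $(N,\Sigma)$ be admissible and put $r_0\triangleq I(Z;W)=\frac12\log\frac{\det(K+N+\Sigma)}{\det(K+N)}$. Assume that $R_0\geq r_0$. Represent $S$ as a pair $(S',S'')$, where $S'$ has rate $(r_0-2\epsilon)_+$ and $S''$ has the remaining rate. For each value $s'$ of $S'$, draw an independent dither word $Z^n(s')$ consisting of $n$ independent $\mathcal{N}(0,\Sigma)$ vectors.

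\noindent{\bf Encoder.} Encoder $i$ applies the quantizer for $(X_i+Z_i,W_i)$ to $X_i^n+Z_i^n(S')$, and sends the index of the selected codeword $W_i^n$. Encoder $1$ also sends $S''$.

\noindent{\bf Decoder.} Side decoder $i$ outputs $W_i^n/(1+\psi_i)$. The central decoder looks for the unique $s'$ such that the information density between $Z^n(s')$ and $W^n$ exceeds $n(r_0-\epsilon)$. It then applies $K(K+N)^{-1}$ to each sample of $W^n-Z^n(s')$.

\begin{proposition}
\label{prop:common}
For every admissible pair $(N,\Sigma)$ and every $R_0\geq r_0$, we have $R(R_0)\leq R_0+\mathsf{R}(N,\Sigma)$.
\end{proposition}

\subsection{Operation without a Common Message}

This is the usual successive form of the Berger-Tung scheme. Let $N$ be admissible with finite entries, and let $\mathcal{I}$ be a stable set. Number the sources so that those in $\mathcal{I}$ come first, and put $g_i\triangleq I(U_i;U_1,\cdots,U_{i-1})$. Note that $g_i=0$ for $i\in\mathcal{I}$.

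\noindent{\bf Encoder.} Encoder $i$ applies the quantizer for $(X_i,U_i)$ and obtains $U_i^n$. If $i\in\mathcal{I}$, it sends the index. Otherwise it sends a uniformly random hash of the index, of rate $I(X_i;U_i)-g_i+4\epsilon$.

\noindent{\bf Decoder.} Side decoder $i$ outputs $U_i^n/(1+\nu_i)$ if $i\in\mathcal{I}$, and zero otherwise. For each $i\notin\mathcal{I}$ in turn, the central decoder looks for the unique codeword with the received hash whose information density with $(U_1^n,\cdots,U_{i-1}^n)$ exceeds $n(g_i-\epsilon)$. It then applies $K(K+N)^{-1}$ to each sample of $U^n$.

\begin{proposition}
\label{prop:ts}
If $N$ is admissible with finite entries and the vector with entries $(1+\nu_i)(1-d_{s,i})$ lies in $\mathrm{STAB}(\mathcal{G})$, then $R(0)\leq I(X;U)$.
\end{proposition}

\section{Conclusion}
\label{sec:concl}

Under the assumptions of Theorem \ref{th:free}, and for a perfect correlation graph, time sharing achieves all the robustness that is available without excess sum-rate. Under those of Theorem \ref{th:common}, a common message of sufficient rate lets the encoders correlate their side errors optimally, and the minimum sum-rate is then given by a finite-dimensional formula. We have not determined the exact sum-rate for $R_0<R_0^\star$ when the excess is positive; for two sources and $R_0=0$, Corollary \ref{coro:half} locates it within half a bit. Imperfect correlation graphs and constraints on the individual rates also remain to be treated.

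\appendices

\section{Proof of Propositions \ref{prop:common} and \ref{prop:ts}}

\begin{IEEEproof}[Proof of Proposition \ref{prop:common}]
We average over the dither words and the quantizers. The sequence $(X^n,Z^n(S'))$ is then i.i.d., and the selected codewords are conditionally independent given it. By Lemma \ref{lem:cover}, the law of $(X^n,Z^n(S'),W^n)$ is within $o(1)$ of $P_{XZW}^n$ in total variation. Hence the true dither word passes the test with probability tending to one. Every other dither word is independent of $W^n$, so by Markov's inequality it passes with probability at most $e^{-n(r_0-\epsilon)}$. The union bound gives $\mathbb{P}[\hat S\neq S]\to0$.

Since $W-Z=U$, the empirical distortions converge in probability to $d_{s,i}$ and $\tr B_jD(N)$. The truncation of the reconstructions makes them uniformly integrable, so they also converge in mean. We can therefore fix dither words and quantizers for which the error probability and the mean absolute deviations of the distortions all tend to zero. Because $I(X_i+Z_i;W_i)=\frac12\log\frac{1+\psi_i}{\nu_i}$, the sum-rate tends to
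\begin{equation*}
\sum_i\frac12\log\frac{1+\psi_i}{\nu_i}+R_0-r_0+O(\epsilon)=R_0+\mathsf{R}(N,\Sigma)+O(\epsilon).
\end{equation*}
Letting $\epsilon\to0$ proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:ts}]
As above, the law of $(X^n,U^n)$ is within $o(1)$ of $P_{XU}^n$, so the true codewords pass their tests with probability tending to one. Codebook $i$ is independent of $(U_1^n,\cdots,U_{i-1}^n)$. The expected number of its codewords which pass the information density test is therefore $O(e^{n(I(X_i;U_i)-g_i+3\epsilon)})$. Hence the probability that a wrong one also has the received hash tends to zero. The distortions and the choice of a deterministic code are handled as before.

The sum-rate tends to $\sum_i(I(X_i;U_i)-g_i)+O(\epsilon)=I(X;U)+O(\epsilon)$. The side distortion tends to $1-1/(1+\nu_i)$ for $i\in\mathcal{I}$, and equals $1$ otherwise. Time sharing among the stable sets completes the proof.
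\end{IEEEproof}

\section{Proof of Results in Section \ref{sec:main}}

We begin with some terminology and three lemmas, which are proved in Appendix \ref{app:lemmas}.

Let $N$ be admissible with finite entries, and write $D=D(N)$. Let $\Lambda=\sum_j\lambda_jB_j$, where $\lambda_j\geq0$ and $\lambda_j(\tr B_jD-d_{c,j})=0$. Let $\Pi\succeq0$, and put
\begin{equation*}
\tilde D\triangleq D-N\Pi N,\qquad\Phi\triangleq D\Lambda D.
\end{equation*}
We call the triple $(N,\Lambda,\Pi)$ {\it stationary} if $\tilde D_{ii}=\Phi_{ii}$ for all $i$. A {\it certificate} for a stationary triple is a diagonal matrix $\Gamma$ such that
\begin{equation}
0\prec\Gamma\preceq\tilde D\preceq\Gamma+\Phi.\label{eq:cert}
\end{equation}
Given a certificate, we introduce two auxiliary observations
\begin{equation*}
T=(\tilde D^{-1}-D^{-1})^{1/2}X+\zeta,\qquad V=(\Gamma^{-1}-\tilde D^{-1})^{1/2}X+\zeta',
\end{equation*}
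where $\zeta,\zeta'$ are standard Gaussian vectors, independent of each other and of everything else. They are generated independently at each time. We have
\begin{equation}
K_T\triangleq\Cov(X|T)=(\tilde D^{-1}-N^{-1})^{-1},\qquad\Cov(X|T,V)=(\Gamma^{-1}-N^{-1})^{-1}.\label{eq:cond}
\end{equation}
The second matrix is diagonal, so the sources are independent given $(T,V)$.

\begin{lemma}
\label{lem:bt}
Suppose that a stationary triple has a certificate $\Gamma$. Then every valid sequence of codes satisfies
\begin{equation*}
\frac1nI(X^n;M|S,T^n)\geq\frac12\log\frac{\det(K_T+N)}{\det N}+\sum_{i=1}^L\delta_i-o(1),
\end{equation*}
where $\delta_i\triangleq\frac1n\mathcal{D}_{\Gamma_{ii}}(X_i^n|M_i,S,T^n,V^n)\geq0$.
\end{lemma}

\begin{lemma}
\label{lem:cert}
A stationary triple has a certificate in each of the following cases.
\begin{itemize}
\item[a)] The problem is of class A, $\tilde D_{12}\geq0$, and $N\Pi N=uu^T$, where either $u=0$ or $u_1,u_2>0$.
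\item[b)] The constraints are individual, $\Pi\preceq\kappa I$, and $\max_i\nu_i$ is below a positive constant depending only on $K$ and $\kappa$. Here one can take $\Gamma=N/2$.
\item[c)] The problem is of class C and $\Pi=0$.
\end{itemize}
\end{lemma}

The third lemma concerns a single encoder.

\begin{lemma}
\label{lem:noise}
For all $\gamma,q>0$ there is a constant $C$, independent of $n$, with the following property. Let $X,G\sim\mathcal{N}(0,I_n)$ be independent, and let $Y=\gamma X+\sqrt\gamma\,G$. Let $M$ be a finite-valued function of $X$, and let $\hat X=\E[X|M]$. If $0<\delta<1$ and
\begin{equation*}
\mathcal{D}_{1/(1+q+\gamma)}(X|M,Y)\leq n\delta,
\end{equation*}
then
\begin{equation*}
\E\|\E[\hat X|Y]\|^2\leq\frac{\gamma}{1+\gamma}\,\frac{q}{1+q}\,\E\|\hat X\|^2+\frac{Cn}{\sqrt{\log(1/\delta)}}.
\end{equation*}
\end{lemma}

Without the factor $q/(1+q)$, this inequality holds for every encoder, by the maximal correlation of a Gaussian pair. The extra factor is what makes Theorem \ref{th:free} exact at finite resolution.

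We will apply the Karush-Kuhn-Tucker conditions to (\ref{eq:bt}) and (\ref{eq:star}). The variables are the $\nu_i$ and, in (\ref{eq:star}), the off-diagonal entries of $\Sigma$. Note that $dD=DN^{-1}(dN)N^{-1}D$. Thus, in the direction $dN=-N$, each $\tr B_jD$ has a negative derivative, while the derivative of $\Sigma$ is $N\succ0$. Robinson's constraint qualification therefore holds, and Lagrange multipliers exist at every minimizer with finite entries \cite[Theorem 3.9]{BS}.

\begin{IEEEproof}[Proof of Theorem \ref{th:free}]
Differentiate $\log\det(K+N)-\log\det N+\tr\Lambda D$ with respect to $\nu_i$ and multiply by $\nu_i^2$. This gives $D_{ii}=(D\Lambda D)_{ii}$, so $(N,\Lambda,0)$ is stationary. It has a certificate $\Gamma$ by Lemma \ref{lem:cert} and (\ref{eq:smallnu}). In class B we take $\Gamma=N/2$ and $d_0<1/2$. Here $S$ is constant and $T$ is pure noise, so both can be dropped. Lemma \ref{lem:bt} gives
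\begin{equation}
\frac1n\sum_i\log|\mathcal{M}_i|\geq R_{BT}+\frac1n\Big(\sum_iH(M_i)-H(M)\Big)+\sum_i\delta_i-o(1).\label{eq:slack}
\end{equation}
Hence $R(0)\geq R_{BT}$. By Proposition \ref{prop:ts}, equality holds if $x\in\mathrm{STAB}(\mathcal{G})$.

Assume now that $R(0)=R_{BT}$, and take a valid sequence which attains it. We will show that $x\in\mathrm{TH}(\mathcal{G})$. Relation (\ref{eq:slack}) forces $\delta_i\to0$ and $I(M_i;M_j)=o(n)$ for $i\neq j$. Let
\begin{equation*}
\hat X_i\triangleq\E[X_i^n|M_i],\qquad a_i\triangleq\frac1n\E\|\hat X_i\|^2,\qquad b_i\triangleq\frac1{1+\nu_i}.
\end{equation*}
By (\ref{eq:side}), $a_i\geq1-d_{s,i}-o(1)$. We split the argument into three parts.

\noindent{\bf Part 1.} We show that the side reconstructions are nearly uncorrelated. Let $i\neq j$. Given $M$, draw $X_i'$ and $X_j'$ independently from $P_{X_i^n|M_i}$ and $P_{X_j^n|M_j}$. Each of these vectors is standard Gaussian, and $r\triangleq\frac1n\E\langle X_i',X_j'\rangle=\frac1n\E\langle\hat X_i,\hat X_j\rangle$. By data processing,
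\begin{equation*}
I(M_i;M_j)\geq I(X_i';X_j')\geq h(X_i')-h(X_i'-rX_j')\geq-\frac n2\log(1-r^2).
\end{equation*}
Consequently,
\begin{equation}
\frac1n\E\langle\hat X_i,\hat X_j\rangle\to0,\quad i\neq j.\label{eq:uncor}
\end{equation}

\noindent{\bf Part 2.} We apply Lemma \ref{lem:noise} to each encoder. Let $K'\triangleq\Cov(\E[X|V])\succeq0$ and $p_i\triangleq K'_{ii}$. By (\ref{eq:cond}), $K'_{ij}=K_{ij}$ for $i\neq j$, and
\begin{equation*}
p_i=\frac{\gamma_i}{1+\gamma_i},\quad\text{where }1+\gamma_i\triangleq\frac1{\Gamma_{ii}}-\frac1{\nu_i}.
\end{equation*}
We have $\gamma_i>0$. In classes A and C this holds because row $i$ of the positive semidefinite matrix $K'$ is nonzero. In class B it holds because $1+\gamma_i=1/\nu_i>1$.

The vector $Y_i\triangleq(1+\gamma_i)\E[X_i^n|V^n]$ equals $\gamma_iX_i^n$ plus independent $\mathcal{N}(0,\gamma_iI_n)$ noise. It is a sufficient statistic of $V^n$ for $X_i^n$, and $M_i$ is a function of $X_i^n$. Hence $\mathcal{D}_{\Gamma_{ii}}(X_i^n|M_i,Y_i)=n\delta_i$. Lemma \ref{lem:noise} with $\gamma=\gamma_i$ and $q=1/\nu_i$ yields
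\begin{equation}
\frac1n\E\|\E[\hat X_i|Y_i]\|^2\leq p_ib_ia_i+o(1).\label{eq:stable}
\end{equation}

\noindent{\bf Part 3.} We construct the matrix in (\ref{eq:theta}). Write $\hat X_i=\phi_i(X_i^n)$. Regard $\phi_1,\cdots,\phi_L$ as elements of the same Hilbert space, that of the maps $\mathbb{R}^n\to\mathbb{R}^n$ which are square integrable under the standard Gaussian measure. Let $\phi_{i,k}$ be the component of $\phi_i$ of Hermite degree $k$. Then $\phi_{i,0}=0$. Further, $\phi_{i,1}$ is the linear map with matrix $A_i=\E[\hat X_i(X_i^n)^T]$, whose trace is $na_i$. By Mehler's formula,
\begin{equation}
\E\langle\hat X_i,\hat X_j\rangle=\sum_{k\geq1}(K_{ij})^k\langle\phi_{i,k},\phi_{j,k}\rangle,\qquad\E\|\E[\hat X_i|Y_i]\|^2=\sum_{k\geq1}p_i^k\|\phi_{i,k}\|^2.\label{eq:mehler}
\end{equation}
With the convention $0^0=1$, define
\begin{equation*}
\Xi_{ij}\triangleq\frac1{nb_ib_j}\sum_{k\geq1}(K'_{ij})^{k-1}\langle\phi_{i,k},\phi_{j,k}\rangle,\qquad y_i\triangleq\frac{a_i}{b_i}.
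\end{equation*}
By the Schur product theorem, each $k$ contributes a positive semidefinite matrix. Keeping only $k=1$ gives, for every $c\in\mathbb{R}^L$,
\begin{equation*}
c^T\Xi c\geq\frac1n\Big\|\sum_i\frac{c_i}{b_i}A_i\Big\|^2\geq\Big(\frac1n\tr\sum_i\frac{c_i}{b_i}A_i\Big)^2=(c^Ty)^2.
\end{equation*}
Thus $\Xi\succeq yy^T$. Dividing (\ref{eq:stable}) by $p_ib_i^2$ and using (\ref{eq:mehler}) gives $\Xi_{ii}\leq y_i+o(1)$. For adjacent $i,j$, dividing (\ref{eq:uncor}) by $K_{ij}b_ib_j$ gives $\Xi_{ij}\to0$.

The pairs $(\Xi,y)$ are bounded, so they converge along a subsequence. The limit of $y$ lies in $\mathrm{TH}(\mathcal{G})$ and is entrywise at least $x$. Therefore $x\in\mathrm{TH}(\mathcal{G})$. The claims for perfect and complete graphs now follow from Section \ref{sec:def}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:common}]
In view of Proposition \ref{prop:common}, it suffices to prove (\ref{eq:main}). Let $T^n$ be any observation of $X^n$ which is independent of $S$. Every valid sequence satisfies
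\begin{align}
\sum_iH(M_i)&\geq\sum_iI(M_i;T^n)+H(M|T^n)\nonumber\\
&\geq\sum_iI(M_i;T^n)+I(S;M|T^n)+I(X^n;M|S,T^n)\nonumber\\
&\geq\sum_iI(M_i;T^n)+nR_0+I(X^n;M|S,T^n)-o(n),\label{eq:genie}
\end{align}
where the last step is Fano's inequality. Let $(N,\Sigma)$ be a minimizer in (\ref{eq:star}). If $\Sigma=0$, then $R^\star=\sum_i\frac12\log(1/d_{s,i})$. In this case (\ref{eq:main}) follows from (\ref{eq:genie}) with $T^n=X^n$ and the Gaussian rate-distortion bound. From now on assume that $\Sigma\neq0$.

\noindent{\bf Part 1.} We derive the optimality conditions. Let $K_U\triangleq K+N$ and $K_W\triangleq K_U+\Sigma$. The diagonal of $K_W$ is fixed, so $K_W$ depends only on the off-diagonal entries of $\Sigma$. The Lagrangian is $2\mathsf{R}-\tr\Pi\Sigma+\tr\Lambda D$, with $\Pi\succeq0$ and $\Pi\Sigma=\Sigma\Pi=0$. Its derivatives in the off-diagonal entries of $\Sigma$ vanish, which means that
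\begin{equation*}
\Theta\triangleq(K_W^{-1}+\Pi)^{-1}\text{ is diagonal.}
\end{equation*}
Its derivative in $\nu_i$ is $(K_U^{-1}-N^{-1}+\Pi+N^{-1}\Phi N^{-1})_{ii}$. Multiplying by $\nu_i^2$ shows that $(N,\Lambda,\Pi)$ is stationary.

Let $J\triangleq I+\Pi K_U=I+\Pi K_W$. Then $\Theta=K_WJ^{-1}$, $(K_U^{-1}+\Pi)^{-1}=K_UJ^{-1}$ and $\Sigma J=\Sigma$. It follows that
\begin{equation}
\Theta-\Sigma=(K_U^{-1}+\Pi)^{-1}\succ0,\qquad\frac{\det(\Theta-\Sigma)}{\det\Theta}=\frac{\det K_U}{\det K_W},\label{eq:dets}
\end{equation}
and therefore
\begin{equation}
\tilde D=N-N(\Theta-\Sigma)^{-1}N.\label{eq:dtilde}
\end{equation}

\noindent{\bf Part 2.} We show that a certificate exists. Consider first class A. By (\ref{eq:sigma12}), $\Sigma_{12}\leq0$, so (\ref{eq:dtilde}) gives $\tilde D_{12}\geq0$. Moreover,
\begin{equation*}
\Pi_{12}=-(K_W^{-1})_{12}=\frac{\rho+\Sigma_{12}}{\det K_W}\geq0.
\end{equation*}
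The rank of $\Pi$ is at most one, because $\Pi\Sigma=0$ and $\Sigma\neq0$. If $\Pi_{12}>0$, then $N\Pi N=uu^T$ with $u_1,u_2>0$. If $\Pi_{12}=0$, then $\Sigma_{12}=-\rho\neq0$, and $\Pi\Sigma=0$ forces $\Pi=0$. Thus Lemma \ref{lem:cert}a) applies.

In class B, we may assume by (\ref{eq:smallnu}) that $\Sigma_{ii}\geq\psi_i/2$. We have
\begin{equation*}
\sum_i\frac{\Sigma_{ii}}{\Theta_{ii}}=\tr\Theta^{-1}\Sigma=\tr K_W^{-1}\Sigma\leq L.
\end{equation*}
Hence $\Pi\preceq\Theta^{-1}\preceq(2L/\min_i\psi_i)I$, and Lemma \ref{lem:cert}b) applies when $d_0$ is small enough.

\noindent{\bf Part 3.} We evaluate (\ref{eq:genie}) for the observation $T$ associated with this triple. By (\ref{eq:cond}), $\tilde D=N-N(K_T+N)^{-1}N$. Comparing with (\ref{eq:dtilde}) gives
\begin{equation}
K_T+N=\Theta-\Sigma.\label{eq:kt}
\end{equation}
Hence the variance of $T_i'\triangleq\E[X_i|T]$ is $\pi_i=1-(K_T)_{ii}=1+\psi_i-\Theta_{ii}$.

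The variable $T_i'$ equals $\pi_iX_i$ plus a noise of variance $\pi_i(1-\pi_i)$, and the sequence of these noises is independent of $(X_i^n,S)$. Thus $\pi_i\hat X_{s,i}^n$ estimates $(T_i')^n$ with distortion at most $\pi_i^2d_{s,i}+\pi_i(1-\pi_i)+o(1)$. The Gaussian rate-distortion bound gives
\begin{equation}
\frac1nI(M_i;T^n)\geq-\frac12\log\big(1-\pi_i(1-d_{s,i})\big)-o(1)=\frac12\log\frac{1+\psi_i}{\Theta_{ii}}-o(1),\label{eq:sidebound}
\end{equation}
which holds trivially if $\pi_i=0$. Substituting (\ref{eq:kt}), (\ref{eq:sidebound}) and Lemma \ref{lem:bt} in (\ref{eq:genie}), we obtain
\begin{equation*}
R(R_0)\geq R_0+\frac12\log\frac{\prod_i(1+\psi_i)}{\det\Theta}+\frac12\log\frac{\det(\Theta-\Sigma)}{\det N}.
\end{equation*}
By (\ref{eq:dets}), the right hand side equals $R_0+\mathsf{R}(N,\Sigma)=R_0+R^\star$.
\end{IEEEproof}

\section{Proofs of Lemmas}
\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma \ref{lem:bt}]
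Let $\mathcal{F}_0=(M,S)$, $\mathcal{F}_1=(M,S,T^n)$ and $\mathcal{F}_2=(M,S,T^n,V^n)$. Put $D_0=D$, $D_1=\tilde D$ and $D_2=\Gamma$. For $k=0,1,2$, define
\begin{equation*}
\Delta_k\triangleq\frac1n\sum_{t=1}^n\E[\Cov(X(t)|\mathcal{F}_k)],\qquad E_k\triangleq D_k^{-1}(\Delta_k-D_k)D_k^{-1}.
\end{equation*}
For $k=1,2$, passing from $\mathcal{F}_{k-1}$ to $\mathcal{F}_k$ adds observations $O(t)$, each equal to $C_k^{1/2}X(t)$ plus fresh standard noise, where $C_k=D_k^{-1}-D_{k-1}^{-1}$. With $\bar X(t)=\E[X(t)|\mathcal{F}_{k-1}]$, consider the estimate $\bar X(t)+D_kC_k^{1/2}(O(t)-C_k^{1/2}\bar X(t))$. Its average error covariance is
\begin{equation*}
D_kD_{k-1}^{-1}\Delta_{k-1}D_{k-1}^{-1}D_k+D_kC_kD_k=D_k+D_kE_{k-1}D_k.
\end{equation*}
This matrix dominates $\Delta_k$, so
\begin{equation}
E_2\preceq E_1\preceq E_0.\label{eq:chain}
\end{equation}

Given $(S,T^n,V^n)$, the pairs $(X_i^n,M_i)$ are independent. Hence the $X_i^n$ are independent given $\mathcal{F}_2$, and the conditional law of $X_i^n$ depends on $M$ only through $M_i$. It follows that $E_2$ is diagonal and, by (\ref{eq:div}),
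\begin{equation}
\frac1nh(X^n|\mathcal{F}_2)=\frac12\log\det(2\pi e\Gamma)+\frac12\tr\Gamma E_2-\sum_i\delta_i.\label{eq:h2}
\end{equation}
Next, the Gaussian maximum entropy bound gives
\begin{align}
\frac1nI(X^n;V^n|\mathcal{F}_1)&\leq\frac12\log\det(I+C_2^{1/2}\Delta_1C_2^{1/2})\nonumber\\
&\leq\frac12\log\frac{\det\tilde D}{\det\Gamma}+\frac12\tr(\tilde D-\Gamma)E_1.\label{eq:iv}
\end{align}
The second step bounds the concave function $\Delta\mapsto\log\det(I+C_2^{1/2}\Delta C_2^{1/2})$ by its tangent at $\tilde D$, where its gradient is $\tilde D^{-1}(\tilde D-\Gamma)\tilde D^{-1}$.

The matrix $\Omega\triangleq\Gamma+\Phi-\tilde D$ is positive semidefinite by (\ref{eq:cert}), and has the same diagonal as $\Gamma$ by stationarity. Since $E_2$ is diagonal, (\ref{eq:chain}) gives
\begin{equation*}
\tr\Gamma E_2+\tr(\tilde D-\Gamma)E_1=\tr\Omega E_2+\tr(\tilde D-\Gamma)E_1\leq\tr\Phi E_1\leq\tr\Phi E_0=\tr\Lambda(\Delta_0-D).
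\end{equation*}
The last quantity is at most $o(1)$, by (\ref{eq:central}) and the relations $\lambda_j(\tr B_jD-d_{c,j})=0$. Adding (\ref{eq:h2}) and (\ref{eq:iv}), we obtain
\begin{equation*}
\frac1nh(X^n|\mathcal{F}_1)\leq\frac12\log\det(2\pi e\tilde D)-\sum_i\delta_i+o(1).
\end{equation*}
Finally, $\frac1nh(X^n|S,T^n)=\frac12\log\det(2\pi eK_T)$ and $\det K_T/\det\tilde D=\det(K_T+N)/\det N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:cert}]
a) Rescale the two coordinates by positive factors so that $D_{11}=D_{22}=1$. This preserves the signs of the entries of $\Lambda$ and $u$, the relation $\tilde D=D-uu^T$, and condition (\ref{eq:cert}). Since $\rho>0$, we have $\theta\triangleq D_{12}\in(0,1)$. We may assume that $u_1\geq u_2$. Direct computation gives
\begin{align*}
\Phi_{11}-\theta^2\Phi_{22}&=(1-\theta^4)\Lambda_{11}+2\theta(1-\theta^2)\Lambda_{12}\geq0,\\
(1+\theta^2)\Phi_{12}-\theta(\Phi_{11}+\Phi_{22})&=(1-\theta^2)^2\Lambda_{12}\geq0.
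\end{align*}
By stationarity, $\Phi_{ii}=1-u_i^2$. The first inequality thus reads $u_1^2-\theta^2u_2^2\leq1-\theta^2$. The second, together with $\tilde D_{12}=\theta-u_1u_2$, gives
\begin{equation*}
(1+\theta^2)(\Phi_{12}-\tilde D_{12})\geq\theta(1-\theta^2)-(u_1-\theta u_2)(\theta u_1-u_2).
\end{equation*}
The right hand side is positive if $u=0$. It is also positive if $u_1\geq u_2>0$, because then
\begin{equation*}
(u_1-\theta u_2)(\theta u_1-u_2)<\theta(u_1-\theta u_2)(u_1+\theta u_2)\leq\theta(1-\theta^2).
\end{equation*}
Since $\Phi\succeq0$ has the same diagonal as $\tilde D$, we conclude that
\begin{equation*}
0\leq\tilde D_{12}<\Phi_{12}\leq m\triangleq(\tilde D_{11}\tilde D_{22})^{1/2}.
\end{equation*}
Let $\omega=\tilde D_{12}/m\in[0,1)$ and $\Gamma=(1-\omega)\diag(\tilde D_{11},\tilde D_{22})\succ0$. The matrix $\tilde D-\Gamma$ has a nonnegative diagonal and zero determinant. The matrix $\Gamma+\Phi-\tilde D$ has the diagonal of $\Gamma$ and an off-diagonal entry in $[0,(1-\omega)m]$. Both are therefore positive semidefinite.

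b) Let $\bar\nu=\max_i\nu_i$. The constants in $O(\cdot)$ below depend only on $K$ and $\kappa$. Let $D'$, $\tilde D'$ and $\Phi'$ be obtained from $D$, $\tilde D$ and $\Phi$ by multiplying by $N^{-1/2}$ on both sides. Then
\begin{equation*}
D'=(I+N^{1/2}K^{-1}N^{1/2})^{-1}=I+O(\bar\nu),\qquad\tilde D'=D'-N^{1/2}\Pi N^{1/2}=I+O(\bar\nu).
\end{equation*}
Further, $\Phi'=D'\Lambda'D'$, where $\Lambda'=N^{1/2}\Lambda N^{1/2}$ is diagonal. Stationarity is the linear system $\sum_j(D'_{ij})^2\Lambda'_{jj}=\tilde D'_{ii}$, whose coefficient matrix is $I+O(\bar\nu)$. Hence $\Lambda'$ and $\Phi'$ are both $I+O(\bar\nu)$. For small $\bar\nu$ it follows that $I/2\preceq\tilde D'\preceq I/2+\Phi'$, which is (\ref{eq:cert}) for $\Gamma=N/2$.

c) Let $G$ be the diagonal matrix with entries $1/(1-\alpha_i^2)$. By the Sherman-Morrison formula, $G=K^{-1}+c\beta\beta^T$ for some $c>0$. The diagonal matrix
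\begin{equation*}
\Gamma\triangleq(G+N^{-1})^{-1}=(D^{-1}+c\beta\beta^T)^{-1}
\end{equation*}
therefore satisfies $D-\Gamma=c'D\beta\beta^TD$ for some $c'>0$. Hence $\Phi=\mu(D-\Gamma)$ for some $\mu\geq0$. Stationarity gives $D_{11}=\mu(D_{11}-\Gamma_{11})$, so $\mu>1$. Thus $0\preceq D-\Gamma\preceq\Phi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:noise}]
The idea is to reveal $X$ gradually and to bound the speed at which $\hat X$ is learned. A few directions in which $\hat X$ has a large conditional variance could make this speed too high. We remove their effect by also revealing a weak observation of $\hat X$.

Let $B_t$ and $B_u'$ be standard Brownian motions in $\mathbb{R}^n$, independent of each other and of $X$. Put
\begin{equation*}
Y_t=tX+B_t,\qquad Q_u=u\hat X+B_u',\qquad s_t=\frac1{1+q+t}.
\end{equation*}
We may take $Y=Y_\gamma$. Write $\mathcal{H}=(Y_t,Q_u)$. Suppressing the dependence on $(t,u)$, define
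\begin{align*}
&C_X=\Cov(X|\mathcal{H}),\qquad C_{\hat X}=\Cov(\hat X|\mathcal{H}),\qquad F=\Cov(X,\hat X|\mathcal{H}),\\
&P_t=\Cov(X|M,Y_t),\qquad\bar P=\E[P_t|\mathcal{H}].
\end{align*}
Let $m(t,u)=\mmse(X|\mathcal{H})$ and $v(t,u)=\mmse(\hat X|\mathcal{H})$. These functions are absolutely continuous in each variable, and almost everywhere
\begin{equation}
\partial_tm=-\E\|C_X\|^2,\qquad\partial_tv=-\E\|F\|^2,\qquad\partial_uv=-\E\|C_{\hat X}\|^2.\label{eq:filter}
\end{equation}
These are the standard filtering identities. Indeed, when $t\xi'+B_t$ is observed, the conditional mean of a vector $\xi$ is a martingale whose differential is the conditional cross-covariance of $\xi$ and $\xi'$ times the differential of a Brownian motion \cite{FKK}. The current observation is a sufficient statistic for its past, and all moments here are finite, so It\^o's isometry gives (\ref{eq:filter}).

\noindent{\bf Part 1.} We bound $\|F\|^2$. Let $\bar X=\E[X|M,Y_t]$. Given $M$, the vector $Q_u$ is independent of $(X,Y_t)$, and $\hat X$ is constant. Hence
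\begin{equation*}
F=\Cov(\bar X,\hat X|\mathcal{H}),\qquad\Cov(\bar X|\mathcal{H})=C_X-\bar P.
\end{equation*}
The joint conditional covariance matrix of $(\bar X,\hat X)$ is positive semidefinite. Therefore $F=(C_X-\bar P)^{1/2}OC_{\hat X}^{1/2}$ for some matrix $O$ of operator norm at most one, and
\begin{equation*}
\|F\|^2=\tr\big((C_X-\bar P)\,OC_{\hat X}O^T\big).
\end{equation*}
The matrix $OC_{\hat X}O^T$ is positive semidefinite, and its trace and Frobenius norm are at most those of $C_{\hat X}$. Let $\ell_t\triangleq\frac1{1+t}-s_t>0$, and write $C_X-\bar P=\ell_tI+(C_X-\frac I{1+t})+(s_tI-\bar P)$. We obtain
\begin{equation}
\|F\|^2\leq\ell_t\tr C_{\hat X}+\|C_{\hat X}\|\left(\Big\|C_X-\frac I{1+t}\Big\|+\|(s_tI-\bar P)_+\|\right).\label{eq:speed}
\end{equation}
The next three parts bound the three norms on the right hand side.

\noindent{\bf Part 2.} We show that
\begin{equation}
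\E\|(s_tI-\bar P)_+\|^2\leq\frac{4n\delta}{s_\gamma^2},\quad0\leq t\leq\gamma.\label{eq:b1}
\end{equation}
Let $\mu_1,\cdots,\mu_n$ be the eigenvalues of $P_\gamma/s_\gamma$. Since $h(X|M,Y)\leq\frac12\E\log\det(2\pi eP_\gamma)$, the hypothesis gives $\E\sum_k(\mu_k-1-\log\mu_k)\leq2n\delta$. The inequality $\mu-1-\log\mu\geq\frac12(1-\mu)_+^2$ then yields
\begin{equation*}
\E\|(s_\gamma I-P_\gamma)_+\|^2\leq4s_\gamma^2n\delta.
\end{equation*}
Now estimate $X$ by $\bar X+s_\gamma(Y_\gamma-Y_t-(\gamma-t)\bar X)$. Given $(M,Y_t)$, the error has the second moment matrix $s_\gamma I+(s_\gamma/s_t)^2(P_t-s_tI)$. This matrix dominates $\E[P_\gamma|M,Y_t]$, because $P_\gamma=\Cov(X|M,Y_t,Y_\gamma)$. Hence
\begin{equation*}
s_tI-P_t\preceq(s_t/s_\gamma)^2\,\E[s_\gamma I-P_\gamma|M,Y_t].
\end{equation*}
The map $A\mapsto\|A_+\|^2$ is convex, and it is increasing in the semidefinite order. Two applications of Jensen's inequality, together with $s_t\leq1$, prove (\ref{eq:b1}).

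\noindent{\bf Part 3.} We show that, for every $u\geq0$,
\begin{equation}
\int_0^\gamma\E\Big\|C_X-\frac I{1+t}\Big\|^2dt\leq(1+\gamma)un,\qquad v(0,u)\geq\E\|\hat X\|^2-un.\label{eq:b2}
\end{equation}
We have $I(X;Q_u|Y_t)\leq I(X;Q_u)\leq\frac u2\E\|\hat X\|^2\leq\frac{un}2$. Given $Y_t$, the vector $X$ is Gaussian with covariance $I/(1+t)$. The maximum entropy bound therefore gives $m(t,u)\geq ne^{-u}/(1+t)$. Thus the function
\begin{equation*}
g(t)\triangleq(1+t)^2\Big(\frac n{1+t}-m(t,u)\Big)
\end{equation*}
satisfies $0\leq g(t)\leq(1+t)un$. By (\ref{eq:filter}) and $\E\tr C_X=m$,
\begin{equation*}
g'(t)=n-2(1+t)m+(1+t)^2\E\|C_X\|^2=(1+t)^2\,\E\Big\|C_X-\frac I{1+t}\Big\|^2.
\end{equation*}
Integration proves the first claim. For the second, note that $\E[\hat X|Q_u]=\E[X|Q_u]$, since $X\leftrightarrow M\leftrightarrow Q_u$ is a Markov chain. The expected squared norm of this vector is $g(0)\leq un$.

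\noindent{\bf Part 4.} We choose $u$. Let $\mathcal{J}(u)\triangleq\int_0^\gamma\E\|C_{\hat X}\|^2dt$. By (\ref{eq:filter}) and $v(t,0)\leq n$, we have $\int_0^\infty\mathcal{J}(u)\,du\leq\gamma n$. Since $\int_\delta^{\sqrt\delta}du/u=\frac12\log(1/\delta)$, there is some $u\in[\delta,\sqrt\delta]$ with
\begin{equation}
\mathcal{J}(u)\leq\frac{2\gamma n}{u\log(1/\delta)}.\label{eq:b3}
\end{equation}

\noindent{\bf Part 5.} Fix this $u$. Relations (\ref{eq:filter}) and (\ref{eq:speed}) give $\partial_tv\geq-\ell_tv-\eta(t)$, where $\eta(t)$ is the expectation of the last term in (\ref{eq:speed}). By the Cauchy-Schwarz inequality, (\ref{eq:b1})-(\ref{eq:b3}) and $\delta\leq u$,
\begin{equation*}
\int_0^\gamma\eta(t)\,dt\leq\sqrt{\mathcal{J}(u)}\left(\sqrt{(1+\gamma)un}+\frac{2\sqrt{\gamma n\delta}}{s_\gamma}\right)\leq\frac{C'n}{\sqrt{\log(1/\delta)}},
\end{equation*}
where $C'$ depends only on $\gamma$ and $q$. Moreover,
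\begin{equation*}
\exp\Big(-\int_0^\gamma\ell_t\,dt\Big)=\frac{1+q+\gamma}{(1+q)(1+\gamma)}=1-\frac\gamma{1+\gamma}\,\frac q{1+q}.
\end{equation*}
Integrating the differential inequality and using (\ref{eq:b2}), we obtain
\begin{equation*}
\mmse(\hat X|Y)\geq v(\gamma,u)\geq\Big(1-\frac\gamma{1+\gamma}\,\frac q{1+q}\Big)\E\|\hat X\|^2-\sqrt\delta\,n-\frac{C'n}{\sqrt{\log(1/\delta)}}.
\end{equation*}
Since $\mmse(\hat X|Y)=\E\|\hat X\|^2-\E\|\E[\hat X|Y]\|^2$ and $\delta\log(1/\delta)\leq1$, the lemma holds with $C=C'+1$.
\end{IEEEproof}

\end{document}
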